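\documentclass[onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand\code{{\cal C}}
\newcommand\xc{{\cal X}}
\newcommand\yc{{\cal Y}}
\newcommand\Ac{{\cal A}}
\newcommand\Dc{{\cal D}}
\newcommand\Lc{{\cal L}}
\newcommand\best{{\tt S}}
\newcommand\Ex{\mathbb{E}}

\begin{document}

\title{The Asymptotic Generalized Poor-Verd\'u Bound Misses the BSC Strong Converse Exponent Between Capacity and Rate One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The asymptotic generalized Poor-Verd\'u bound, which is the error probability of an optimal decoder whose ties are all resolved in favor of the transmitted codeword, is examined above capacity. For every discrete memoryless channel with positive transition probabilities and distinct rows, its strong converse exponent is shown to be positive but smaller than the Dueck-K\"orner exponent at all rates strictly between capacity and the logarithm of the input alphabet size. For the binary symmetric channel (BSC) with crossover probability $0<p<\frac12$, this exponent is determined exactly and is attained by unions of Hamming spheres. The pairs of correct-decoding exponents that the bound and the optimal decoder can jointly have over the BSC, under arbitrary input distributions, are also characterized. In particular, favorable tie resolution multiplies the probability of correct decoding at blocklength $n$ by at most $(1+p)^n$, and this factor is attained.
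\end{abstract}

\section{Introduction}

The Poor-Verd\'u lower bound on the error probability of multihypothesis testing~\cite{pv} was extended by Chen and Alajaji~\cite{gpv} to tilted posterior distributions. Chang, Chen, Alajaji and Han~\cite{zero} identified its limit under infinite tilting. For a code of blocklength $n$, the limit is the probability $b_n$ that some codeword is strictly more probable, given the output, than the transmitted one. It differs from the minimum error probability $a_n$ only through decoder ties.

For the memoryless binary symmetric channel (BSC) with crossover probability $0<p<\frac12$, it was shown in~\cite{zero} that $a_n$ and $b_n$ have the same exponent for zero-rate codes. The same authors then obtained $a_n\le(1+\frac{1-p}{p}n)\,b_n$ for all codes~\cite{ties}, and a similar inequality holds for non-uniform inputs~\cite{arb}. These results settle the exponential behavior of the bound when errors are rare. Above capacity, however, the rare event is correct decoding, and the inequalities of~\cite{ties,arb} do not even imply that $b_n\to1$.

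In this paper, we ask how fast $1-b_n$ must vanish above capacity. For $1-a_n$, the answer is the strong converse exponent of Arimoto~\cite{arimoto} and of Dueck and K\"orner~\cite{dk} (see~\cite{jt} for a recent account). We show that ties change this exponent, and we obtain three results.
\begin{itemize}
\item For every discrete memoryless channel (DMC) with input alphabet $\xc$, positive transition probabilities and distinct rows, the best exponent of $1-b_n$ is positive and strictly smaller than the Dueck-K\"orner exponent at every rate strictly between the capacity $C$ and $\log|\xc|$ (Theorem~\ref{thm-dmc}).
\item For the BSC, we determine this exponent at every rate $0<R<1$ (Theorem~\ref{thm-bsc}). Above an explicit critical rate it equals $h^{-1}(R)\log\frac1{1-p}$, where $h$ is the binary entropy function (Corollary~\ref{cor-high}).
\item For the BSC with arbitrary input distributions, we find all pairs of exponents that $1-a_n$ and $1-b_n$ can have together (Theorem~\ref{thm-pair} and Corollary~\ref{cor-region}). This is the counterpart of~\cite{ties,arb} for correct decoding.
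\end{itemize}
The closest earlier work we know of on ties above capacity is that of Tridenski and Zamir~\cite{tz}. They treated i.i.d.\ random codes under the opposite convention, in which every tie is an error, and found that the exponent agrees with that of maximum-likelihood (ML) decoding wherever its slope is less than one. For the effect of ties on finite-blocklength bounds, see~\cite{hke}.

The gap is produced by a superposition construction in the sense of Cover~\cite{cover}, in which each cloud is an entire Hamming sphere. Inside a sphere, the transmitted word remains a nearest codeword whenever all channel errors point away from the center. For the converse, we show that every code has a substitute for this center. If $x^n$ is a nearest codeword to $y^n$, then $(x^{i-1},y_{i+1}^n)$ determines the only direction in which an error can have occurred at position $i$. Conditioning on the past of one sequence and the future of another is a device familiar from Csisz\'ar and K\"orner~\cite{ck78}. Here it yields two entropy bounds which, together with Harper's isoperimetric theorem~\cite{harper}, match the construction.

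Section~II treats general channels. The exact exponent for the BSC is derived in Section~III, and arbitrary input distributions are considered in Section~IV. Section~V closes with some open questions.

\section{The Asymptotic Generalized Poor-Verd\'u Bound Above Capacity}

Logarithms are to base two. Let $W$ be a DMC with finite alphabets $\xc$ and $\yc$, all of whose transition probabilities are positive. For an input distribution $P_{X^n}$, define
\begin{IEEEeqnarray*}{rCl}
m(y^n)&\triangleq&\max_{x^n\in\xc^n}P_{X^n}(x^n)W^n(y^n|x^n),\\
\best&\triangleq&\big\{(x^n,y^n):P_{X^n}(x^n)W^n(y^n|x^n)=m(y^n)\big\},
\end{IEEEeqnarray*}
and let $K(y^n)$ be the number of words $x^n$ with $(x^n,y^n)\in\best$. The minimum error probability $a_n$ and the asymptotic generalized Poor-Verd\'u bound $b_n$ of~\cite[Cor.~1]{zero} are given by
\begin{equation}
1-a_n=\sum_{y^n}m(y^n),\qquad 1-b_n=P_{X^n,Y^n}(\best)=\sum_{y^n}K(y^n)\,m(y^n).\label{ab}
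\end{equation}

As in~\cite{zero,ties}, a code $\code_n\subseteq\xc^n$ consists of $M_n$ distinct and equiprobable codewords. For $0\le R\le\log|\xc|$, set
\begin{equation*}
E_a(R)\triangleq\inf\Big\{-\frac1n\log(1-a_n)\Big\},\qquad
E_b(R)\triangleq\inf\Big\{-\frac1n\log(1-b_n)\Big\},
\end{equation*}
where the infima are over all $n$ and all codes with $M_n\ge2^{nR}$. The quantities $M_n$, $1-a_n$ and $1-b_n$ are multiplicative under Cartesian products of codes. By Fekete's lemma, each infimum is therefore also the limit, as $n\to\infty$, of the optimal value at blocklength $n$. Products also show that the nondecreasing functions $E_a$ and $E_b$ are midpoint convex, and hence convex. Clearly $E_b\le E_a$.

\begin{lemma}[Dueck and K\"orner~\cite{dk}]\label{lem-dk}
For $0\le R\le\log|\xc|$,
\begin{equation*}
E_a(R)=\min_{P,V}\Big\{D(V\|W|P)+\max\{R-I(P,V),0\}\Big\},
\end{equation*}
where $P$ ranges over distributions on $\xc$ and $V$ over channels from $\xc$ to $\yc$.\footnote{Repeated codewords are allowed in~\cite{dk}. This makes no difference for $R\le\log|\xc|$, since replacing a repeated codeword by an unused word cannot decrease $\sum_{y^n}\max_{x^n\in\code_n}W^n(y^n|x^n)$.}
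\end{lemma}

All our converse arguments start from the next lemma. Its first part is the optimality principle of dynamic programming.

\begin{lemma}\label{lem-local}
For $u=(i,x^{i-1},y_{i+1}^n)$ and $x\in\xc$, let
\begin{equation*}
\phi_u(x)\triangleq\max_{v_{i+1}^n\in\xc^{n-i}}P_{X^n}(x^{i-1},x,v_{i+1}^n)\prod_{j>i}W(y_j|v_j).
\end{equation*}
\begin{enumerate}
\item If $(x^n,y^n)\in\best$, then $x_i$ maximizes $\phi_u(x)W(y_i|x)$ over $x\in\xc$, and the maximum is positive.
\item For any random pair $(X^n,Y^n)$, let $J$ be an independent uniform index in $\{1,\ldots,n\}$, and put $X=X_J$, $Y=Y_J$ and $U=(J,X^{J-1},Y_{J+1}^n)$. Then
\begin{equation}
H(Y^n|X^n)\le nH(Y|X,U),\qquad H(X^n|Y^n)\le nH(X|Y,U).\label{chain}
\end{equation}
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The product $\phi_u(x)W(y_i|x)\prod_{j<i}W(y_j|x_j)$ is the largest joint probability of $y^n$ and a word beginning with $(x^{i-1},x)$. It is at most $m(y^n)$, with equality for $x=x_i$, and $m(y^n)>0$. This proves the first part. For the second part, write
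\begin{equation*}
H(Y^n|X^n)=\sum_{i}H(Y_i|X^n,Y_{i+1}^n),\qquad H(X^n|Y^n)=\sum_iH(X_i|X^{i-1},Y^n),
\end{equation*}
and drop $X_{i+1}^n$ and $Y^{i-1}$, respectively, from the conditioning.
\end{IEEEproof}

\begin{theorem}\label{thm-dmc}
Let $W$ have positive transition probabilities, pairwise distinct rows and capacity $C$. Then
\begin{equation*}
0<E_b(R)<E_a(R)\qquad\text{for all }C<R<\log|\xc|.
\end{equation*}
\end{theorem}

\begin{IEEEproof}
\begin{enumerate}
\item We first prove that $E_b(R)>0$.

Take a code with $M_n\ge2^{nR}$, let $B=-\frac1n\log(1-b_n)$, and draw $(X^n,Y^n)$ from the input-output distribution conditioned on $\best$. In the notation of Lemma~\ref{lem-local},
\begin{equation*}
nB=\log M_n-H(X^n,Y^n)-n\,\Ex\log W(Y|X).
\end{equation*}
Combine \eqref{chain} with $H(X^n)\le\log M_n$ and with $H(Y^n)\le nH(Y)$, respectively. Since $-\Ex\log W(Y|X)\ge H(Y|X)$, we get
\begin{equation}
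B\ge\Delta\triangleq D(P_{Y|X,U}\|W|P_{X,U}),\qquad B\ge R-I(X;Y)-H(X|U).\label{two}
\end{equation}
For each $u$ of positive probability, at most one letter $x$ maximizes $\phi_u(x)W(y|x)$ for all $y$ simultaneously, because two such letters would have proportional, and hence equal, rows. For every other letter $x$, Lemma~\ref{lem-local} shows that $P_{Y|X,U}(\cdot|x,u)$ vanishes at some output. Its divergence from $W(\cdot|x)$ is then at least $\eta\triangleq-\log(1-\min_{x,y}W(y|x))>0$. Thus $X$ can be guessed from $U$ with error probability at most $\Delta/\eta$.

Suppose that $B\to0$ along a sequence of such codes. Then $\Delta\to0$, so $H(X|U)\to0$ by Fano's inequality. Moreover, $D(P_{Y|X}\|W|P_X)\le\Delta$ by convexity, so $\limsup I(X;Y)\le C$ by Pinsker's inequality and continuity. The second inequality in \eqref{two} now gives $R\le C$, a contradiction.

\item Next, suppose that $E_b(R)=E_a(R)$.

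Let $R'\mapsto\lambda R'-\Psi$ be a supporting line of $E_b$ at $R$. Since $E_b\le E_a$, it also supports $E_a$ at $R$. By Lemma~\ref{lem-dk}, $E_a$ is $1$-Lipschitz and $E_a(C)=0<E_a(R)$, so $0<\lambda\le1$. The definition of $E_b$ implies that every code satisfies
\begin{equation}
M_n^\lambda(1-b_n)\le2^{n\Psi},\label{all}
\end{equation}
whereas a sequence of codes $\{\code_n\}$ attaining $E_a(R)$ satisfies
\begin{equation}
M_n^\lambda(1-a_n)\ge2^{n\Psi-o(n)}.\label{opt}
\end{equation}
It remains to construct a code that violates \eqref{all}.

\item Consider the case $\lambda<1$.

For a joint distribution $Q=P\times V$ of $(X,Y)$, let
\begin{equation*}
F(Q)\triangleq\lambda I(P,V)-D(V\|W|P)=\lambda H(Y)+(1-\lambda)H(Y|X)+\Ex\log W(Y|X).
\end{equation*}
Lemma~\ref{lem-dk} gives $D(V\|W|P)\ge E_a(I(P,V))\ge\lambda I(P,V)-\Psi$, so $F\le\Psi$.

Let $e(\cdot)$ be an ML decoder for the code in \eqref{opt}, and partition the outputs by the joint type of $(e(y^n),y^n)$. As there are polynomially many types, some class $\Ac_n$, with joint type $Q_n$, satisfies
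\begin{equation}
M_n^{\lambda-1}\sum_{y^n\in\Ac_n}W^n(y^n|e(y^n))\ge2^{n\Psi-o(n)}.\label{type}
\end{equation}
With entropies computed under $Q_n$, both $2^{nH(Y)}$ and $M_n2^{nH(Y|X)}$ are upper bounds on $|\Ac_n|$. Their geometric mean with weights $\lambda$ and $1-\lambda$ shows that the left-hand side of \eqref{type} is at most $2^{nF(Q_n)}$. Hence, along a subsequence, $Q_n$ converges to a maximizer $Q$ of $F$.

Choose a letter $x_0$ of positive probability under $Q$, a letter $x_1\ne x_0$, and an output $y_0$ attaining $c\triangleq\max_yW(y|x_1)/W(y|x_0)\ge1$. We must have $Q(x_0,y_0)>0$. Otherwise, moving mass $\epsilon$ to $(x_0,y_0)$ from another pair $(x_0,y)$ would increase $F$ by at least $(1-\lambda)\epsilon\log\frac1\epsilon-O(\epsilon)$. So $Q_n(x_0,y_0)\ge\kappa$ for some $\kappa>0$ and all large $n$ in the subsequence.

Fix $0<\rho<\kappa$ and let $r=\lfloor\rho n\rfloor$. Let $\code_n'$ consist of all words obtained from a codeword of $\code_n$ by changing exactly $r$ letters $x_0$ into $x_1$. Its size satisfies $M_n'\le M_n\binom nr\le M_n(3n/r)^r$. Given $y^n$, every word of $\code_n'$ has likelihood at most $c^rW^n(y^n|e(y^n))$. If $y^n\in\Ac_n$, this value is attained by changing $e(y^n)$ in any $r$ of the positions where the pair $(x_0,y_0)$ occurs, and so by at least $(\kappa n/r)^r$ distinct words. By \eqref{ab} and \eqref{type}, the bound $b_n'$ for $\code_n'$ obeys
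\begin{equation*}
(M_n')^\lambda(1-b_n')\ge\Big(\frac{3n}r\Big)^{(\lambda-1)r}\Big(\frac{\kappa n}r\Big)^r2^{n\Psi-o(n)}\ge\Big(\frac{\kappa}{3\rho^\lambda}\Big)^r2^{n\Psi-o(n)}.
\end{equation*}
For small $\rho$ and large $n$, this contradicts \eqref{all}.

\item Finally, consider the case $\lambda=1$.

Let $\Gamma=\sum_y\max_xW(y|x)$. Since $M_n(1-a_n)\le\Gamma^n$, \eqref{opt} gives $2^\Psi\le\Gamma$. It thus suffices to find a code with $M_n(1-b_n)>\Gamma^n$. If some output letter has two ML inputs, the code $\xc$ of blocklength one will do.

Otherwise, choose $x_0$ such that the set $\yc_0$ of outputs with ML input $x_0$ is nonempty, and let $\xi=W(\yc_0|x_0)$. Let $c\in(0,1)$ be the maximum of $W(y|x)/W(y|x_0)$ over $x\ne x_0$ and $y\in\yc_0$, attained at $(x_1,y_0)$. Take all words except $(x_0,\ldots,x_0)$ as codewords. Outputs outside $\yc_0^n$ keep their ML word. For $y^n\in\yc_0^n$, each occurrence of $y_0$ supplies an ML codeword of likelihood $c\,W^n(y^n|x_0,\ldots,x_0)$, namely the word with a single $x_1$ in that position and $x_0$ elsewhere. Therefore
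\begin{equation*}
M_n(1-b_n)\ge\Gamma^n-\xi^n+c\,n\,W(y_0|x_0)\,\xi^{n-1},
\end{equation*}
which exceeds $\Gamma^n$ for large $n$.
\end{enumerate}
\end{IEEEproof}

\begin{remark}
Positivity of $W$ cannot simply be dropped from Theorem~\ref{thm-dmc}. Over the binary erasure channel, every code has $b_n=0$~\cite{ties}, so $E_b$ vanishes identically.
\end{remark}

\section{Exact Strong Converse Exponent of the Asymptotic Bound for the BSC}

From now on, $W$ is the BSC with crossover probability $0<p<\frac12$, and $q\triangleq1-p$. We write $d(\cdot,\cdot)$ for the Hamming distance, $D(\cdot\|\cdot)$ for the binary divergence, and $h^{-1}$ for the inverse of $h$ on $[0,\frac12]$. In this case $C=1-h(p)$, and the Dueck-K\"orner exponent has the well-known form
\begin{equation}
E_a(R)=D\big(h^{-1}(1-R)\,\big\|\,p\big),\qquad C\le R\le1.\label{ea}
\end{equation}
On the set $\Dc\triangleq\{(\rho,\delta):0\le\rho\le\frac12,\ 0\le\delta\le1-\rho\}$, define the continuous functions
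\begin{IEEEeqnarray*}{rCl}
\Phi(\rho,\delta)&\triangleq&1+h(\rho)-h\big(\min\{\rho+\delta,\tfrac12\}\big),\\
\Lambda(\rho,\delta)&\triangleq&\rho\log\frac1q+(1-\rho)\,D\Big(\frac{\delta}{1-\rho}\Big\|\,p\Big).
\end{IEEEeqnarray*}
Our main result is the following.

\begin{theorem}\label{thm-bsc}
For the BSC with $0<p<\frac12$ and every $0<R<1$,
\begin{equation}
E_b(R)=\min\big\{\Lambda(\rho,\delta):(\rho,\delta)\in\Dc,\ \Phi(\rho,\delta)\ge R\big\}.\label{main}
\end{equation}
\end{theorem}

We first describe where this formula comes from. Let the code be a Hamming sphere of radius $r=\rho n$. Suppose that the channel makes $k=\delta n$ errors, all among the $n-r$ positions in which the transmitted word agrees with the center. The output is then at distance $r+k$ from the center, so no codeword is nearer to it than the transmitted one. This event has probability $\binom{n-r}kp^kq^{n-k}$, whose exponent is $\Lambda(\rho,\delta)$. Many spheres can be used together, as long as the balls of radius $r+k$ around their centers overlap little, and this leads to the rate $\Phi(\rho,\delta)$. Restricting \eqref{main} to $\rho=0$ gives back \eqref{ea}.

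To treat an arbitrary code, let $\sigma(u)\in\{0,1\}$ be a fixed maximizer of the function $\phi_u$ of Lemma~\ref{lem-local}. If $(x^n,y^n)\in\best$ and $x_i\ne y_i$, the lemma gives $\phi_u(x_i)p\ge\phi_u(y_i)q$ and $\phi_u(x_i)>0$, whence $\phi_u(x_i)>\phi_u(y_i)$. Thus, for any input distribution,
\begin{equation}
(x^n,y^n)\in\best\ \text{ and }\ x_i\ne y_i\quad\Longrightarrow\quad x_i=\sigma(i,x^{i-1},y_{i+1}^n).\label{orient}
\end{equation}
Errors point away from $\sigma$, just as they point away from the center of a sphere.

We need two more pieces of notation. For $0\le\delta\le t$, let $g_\delta(t)\triangleq t\,h(\delta/t)$, with $g_0(0)=0$. This function is nondecreasing in $t$ and jointly concave in $(\delta,t)$. It satisfies
\begin{IEEEeqnarray}{rCl}
h(\rho)+g_\delta(1-\rho)&=&h(\rho+\delta)+g_\delta(\rho+\delta),\label{ident}\\
\Lambda(\rho,\delta)&=&-g_\delta(1-\rho)-\delta\log p-(1-\delta)\log q,\label{lam}
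\end{IEEEeqnarray}
where both sides of \eqref{ident} equal the entropy of $(\rho,\delta,1-\rho-\delta)$. For a code $\code_n$, let $N_k$ be the number of pairs $(x^n,y^n)$ such that $x^n$ is a nearest codeword to $y^n$ and $d(x^n,y^n)=k$. Then
\begin{equation}
1-b_n=\sum_{k=0}^n\frac{N_k}{M_n}\,p^kq^{n-k}.\label{spec}
\end{equation}
The next lemma shows that unions of spheres are exponentially optimal for each term of \eqref{spec} separately.

\begin{lemma}\label{lem-spec}
Let $r$ and $k$ be integers such that $(\rho,\delta)=(r/n,k/n)\in\Dc$.
\begin{itemize}
\item[(a)] Every code with $M_n\ge2^{n\Phi(\rho,\delta)}$ satisfies $N_k\le M_n2^{ng_\delta(1-\rho)}$.
\item[(b)] Some code with $M_n\ge\frac1{4(n+1)}2^{n\Phi(\rho,\delta)}$ satisfies $N_k\ge\frac12M_n\binom{n-r}k\ge\frac1{2(n+1)}M_n2^{ng_\delta(1-\rho)}$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Let $v(t)\triangleq\sum_{j\le t}\binom nj$. We use the standard estimates $\binom nt\ge2^{nh(t/n)}/(n+1)$ and $v(t)\le2^{nh(\min\{t/n,1/2\})}$. We also use Harper's theorem~\cite{harper}: if a subset of $\{0,1\}^n$ has at least $v(r)$ elements, then at least $v(r+t)$ words lie within distance $t$ of it. In part (a), we may assume that $k\ge1$ and $N_k\ge1$.
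\begin{enumerate}
\item Under the hypothesis of (a), let $\Lc$ be the set of words at distance exactly $k$ from the code. We claim that
\begin{equation}
|\Lc|\le M_n\,2^{n[h(\rho+\delta)-h(\rho)]}.\label{layer}
\end{equation}
If $\rho+\delta\le\frac12$, the hypothesis says that the right-hand side is at least $2^n$. If $\rho+\delta>\frac12$, it says that $M_n\ge2^{nh(\rho)}$, which is at least $v(r)$. Harper's theorem then gives
\begin{equation*}
|\Lc|\le2^n-v(r+k-1)=v(n-r-k)\le2^{nh(\rho+\delta)},
\end{equation*}
and \eqref{layer} follows again.

\item We now prove (a).

Let $(X^n,Y^n)$ be uniform over the $N_k$ pairs, all of which lie in $\best$. With $X$, $Y$ and $U$ as in Lemma~\ref{lem-local}, put $\tilde X=X\oplus\sigma(U)$ and $\tilde Y=Y\oplus\sigma(U)$. By \eqref{orient}, $(\tilde X,\tilde Y)$ never equals $(1,0)$, so it equals $(0,1)$ with probability $\delta$. Let $\rho'$ be the probability of $(1,1)$. Then
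\begin{equation*}
H(Y|X,U)\le H(\tilde Y|\tilde X)=g_\delta(1-\rho'),\qquad H(X|Y,U)\le H(\tilde X|\tilde Y)=g_\delta(\rho'+\delta).
\end{equation*}
Since $\log N_k=H(X^n,Y^n)$, we obtain from \eqref{chain} that
\begin{IEEEeqnarray}{rCl}
\log N_k&\le&\log M_n+n\,g_\delta(1-\rho'),\label{first}\\
\log N_k&\le&\log|\Lc|+n\,g_\delta(\rho'+\delta).\label{second}
\end{IEEEeqnarray}
If $\rho'\ge\rho$, then (a) follows from \eqref{first}. If $\rho'<\rho$, then \eqref{second}, \eqref{layer} and \eqref{ident} yield
\begin{equation*}
\frac1n\log\frac{N_k}{M_n}\le h(\rho+\delta)-h(\rho)+g_\delta(\rho+\delta)=g_\delta(1-\rho).
\end{equation*}

\item We next prove (b).

Draw $L=\lceil2^{n-1}/v(r+k)\rceil$ centers $c_{(1)}^n,\ldots,c_{(L)}^n$ independently and uniformly from $\{0,1\}^n$. Let $\code_n$ be the set of words at distance exactly $r$ from at least one center. There are $L\binom nr\binom{n-r}k$ triples $(\ell,x^n,y^n)$ with
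\begin{equation*}
d(c_{(\ell)}^n,x^n)=r,\qquad d(x^n,y^n)=k,\qquad d(c_{(\ell)}^n,y^n)=r+k.
\end{equation*}
Call such a triple good if no center with index other than $\ell$ is within distance $r+k$ of $y^n$. Given $c_{(\ell)}^n$, a triple with index $\ell$ fails to be good with probability at most $(L-1)v(r+k)2^{-n}\le\frac12$. We can therefore fix the centers so that at least half of the triples are good.

In a good triple, every center is at distance at least $r+k$ from $y^n$, so $x^n$ is a nearest codeword to $y^n$. Moreover, $x^n$ determines $\ell$, since another center at distance $r$ from $x^n$ would be within distance $r+k$ of $y^n$. Good triples thus give distinct pairs $(x^n,y^n)$, with at most $\binom{n-r}k$ pairs for each codeword. It follows that
\begin{equation*}
N_k\ge\frac L2\binom nr\binom{n-r}k,\qquad\frac L2\binom nr\le M_n\le L\binom nr.
\end{equation*}
Together with the standard estimates, these inequalities give (b).
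\end{enumerate}
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm-bsc}]
Denote the right-hand side of \eqref{main} by $G(R)$. Since $\Phi(0,0)=1$, we have $G(R)\le\Lambda(0,0)=\log\frac1q$.
\begin{enumerate}
\item Let $(\rho,\delta)$ attain $G(R)$, and apply Lemma~\ref{lem-spec}(b) with $r=\lfloor\rho n\rfloor$ and $k=\lfloor\delta n\rfloor$. By \eqref{lam} and \eqref{spec}, the resulting codes have rate at least $R-o(1)$ and satisfy $1-b_n\ge2^{-nG(R)-o(n)}$. Hence $E_b(R')\le G(R)$ for all $R'<R$. Being convex, $E_b$ is continuous on $(0,1)$, so $E_b(R)\le G(R)$.

\item Conversely, take codes with $M_n\ge2^{nR}$ that attain $E_b(R)$ as $n\to\infty$. Let $k_n$ index the largest term in \eqref{spec}. Let $r_n$ be the largest integer $r$ such that $(r/n,k_n/n)\in\Dc$ and $\Phi(r/n,k_n/n)\le R$, and let $r_n=0$ if there is none. By Lemma~\ref{lem-spec}(a), or by $N_k\le M_n\binom nk$ in the latter case,
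\begin{equation*}
1-b_n\le(n+1)\,2^{-n\Lambda(r_n/n,\,k_n/n)}.
\end{equation*}
Pass to a subsequence along which $(r_n/n,k_n/n)\to(\rho,\delta)\in\Dc$. Then $E_b(R)\ge\Lambda(\rho,\delta)$, and there are three cases.
\begin{itemize}
\item If $\rho<\min\{\frac12,1-\delta\}$, then $\Phi((r_n+1)/n,k_n/n)>R$ for large $n$, so $\Phi(\rho,\delta)\ge R$.
\item If $\rho=\frac12$, then $\Phi(\rho,\delta)=1>R$.
\item If $\rho=1-\delta$, then $\Lambda(\rho,\delta)=\rho\log\frac1q+(1-\rho)\log\frac1p\ge\log\frac1q$.
\end{itemize}
In each case $\Lambda(\rho,\delta)\ge G(R)$, as required.
\end{enumerate}
\end{IEEEproof}

At high rates a single sphere is optimal, and the exponent has a closed form.

\begin{corollary}\label{cor-high}
For the BSC and $h\big(\frac1{2q}\big)\le R<1$,
\begin{equation*}
E_b(R)=h^{-1}(R)\,\log\frac1q.
\end{equation*}
In particular, $E_b(R)/E_a(R)\to\frac12$ as $R\uparrow1$.
\end{corollary}

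\begin{IEEEproof}
Let $\rho_1=h^{-1}(R)$, so that $1-\frac1{2q}\le\rho_1<\frac12$. The point $(\rho_1,(1-\rho_1)p)$ is feasible in \eqref{main} and has value $\rho_1\log\frac1q$. Any feasible point with $\rho+\delta\ge\frac12$ has $\rho\ge\rho_1$, and hence no smaller value.

Now let $(\rho,\delta)$ be feasible with $\rho+\delta\le\frac12$. By concavity of $h$, $\Phi$ is nondecreasing in $\rho$. So $R\le\Phi(\frac12-\delta,\delta)=h(\frac12-\delta)$, which means that $\delta\le\delta_1\triangleq\frac12-\rho_1$. Put
\begin{equation*}
\mu=\frac{\log(2(1-\rho_1))}{\log((1-\rho_1)/\rho_1)}\in(0,1),\qquad s=\frac{\delta_1}{1-\rho_1}=1-\frac1{2(1-\rho_1)}\le p.
\end{equation*}
On the triangle $\rho+\delta\le\frac12$, \eqref{ident} and \eqref{lam} give
\begin{equation*}
\Lambda-\mu\Phi=-(1-\mu)g_\delta(1-\rho)-\mu\,g_\delta(\rho+\delta)-\delta\log p-(1-\delta)\log q-\mu,
\end{equation*}
which is convex. Its partial derivatives in $\rho$ and $\delta$ at $(\rho_1,\delta_1)$ are, respectively,
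\begin{equation*}
\log\frac1{1-s}-\mu\log\frac{1-\rho_1}{\rho_1}=0\qquad\text{and}\qquad\log\frac{sq}{(1-s)p}\le0.
\end{equation*}
Since $\delta\le\delta_1$, its value at $(\rho,\delta)$ is at least its value at $(\rho_1,\delta_1)$. As $\Phi(\rho,\delta)\ge R=\Phi(\rho_1,\delta_1)$, we conclude that $\Lambda(\rho,\delta)\ge\Lambda(\rho_1,\delta_1)\ge\rho_1\log\frac1q$. The last assertion follows from \eqref{ea}.
\end{IEEEproof}

\begin{remark}
The ratio $E_b/E_a$ can be arbitrarily small. Let $p\le\frac14$ and $R=\frac12(1+C)=1-\frac12h(p)$, and take $\rho=\sqrt p$ and $\delta=(1-\rho)p$. By concavity, $\Phi(\rho,\delta)\ge1-p\,h'(\rho)\ge1-\frac p2\log\frac1p\ge R$. Hence $E_b(R)\le\sqrt p\,\log\frac1q=O(p^{3/2})$ as $p\to0$. On the other hand, $h(p/2)\ge\frac12h(p)$ and \eqref{ea} give $E_a(R)\ge D(\frac p2\|p)$, which is of order $p$.
\end{remark}

\begin{remark}\label{rem-lin}
Linear codes do not attain $E_b(R)$ at rates close to one. A linear code of rate at least $R$ has covering radius at most $n(1-R)$, so $1-b_n\le2^{-nD(1-R\|p)}$ for $R>q$. As $R\uparrow1$, this exponent tends to $\log\frac1q$, twice the limit of $E_b(R)$.
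\end{remark}

\section{Largest Effect of Ties for the BSC with Arbitrary Input Distributions}

Theorem~\ref{thm-bsc} concerns the best codes of a given rate. We now compare $1-a_n$ and $1-b_n$ for one and the same input distribution, as is done for $a_n$ and $b_n$ in~\cite{zero,ties,arb}.

\begin{theorem}\label{thm-pair}
For the BSC with $0<p<\frac12$, every $n$, every distribution $P_{X^n}$ on $\{0,1\}^n$ and every $\lambda\ge1$,
\begin{equation}
(1-b_n)^\lambda\le\big(1+pq^{\lambda-1}\big)^n(1-a_n).\label{holder}
\end{equation}
In particular, $1-a_n\le1-b_n\le(1+p)^n(1-a_n)$.
\end{theorem}

The idea is to correct a random subset of the channel errors, which produces a word $z^n$ between $x^n$ and $y^n$. We then count the triples $(x^n,z^n,y^n)$ twice, once starting from $x^n$ and once starting from $z^n$. By \eqref{orient}, both counts can be carried out one coordinate at a time.

\begin{IEEEproof}[Proof of Theorem~\ref{thm-pair}]
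Let $w=q^\lambda$ and $\gamma=1+pw/q=1+pq^{\lambda-1}$.
\begin{enumerate}
\item Given $(x^n,y^n)\in\best$, form $z^n$ from $y^n$ by resetting each position with $y_i\ne x_i$ to $x_i$, independently with probability $w$. Let $T(z^n|x^n,y^n)$ be the resulting distribution. We consider only triples that can arise in this way, and give them the weights
\begin{equation*}
\omega(x^n,z^n,y^n)\triangleq P_{X^n}(x^n)W^n(y^n|x^n)T(z^n|x^n,y^n),
\end{equation*}
which sum to $1-b_n$.

Resetting one position multiplies the likelihood of $x^n$ by $q/p$, and that of any other word by at most $q/p$. It therefore preserves membership in $\best$. In particular,
\begin{equation}
P_{X^n}(x^n)W^n(z^n|x^n)=m(z^n).\label{mz}
\end{equation}
For the same reason, $(x^n,(z^{i-1},y_i,z_{i+1}^n))\in\best$ for each $i$. Put $\sigma_i=\sigma(i,x^{i-1},z_{i+1}^n)$. By \eqref{orient}, $x_i\ne y_i$ implies $x_i=\sigma_i$.

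\item It follows that the state $s_i\triangleq(x_i\oplus\sigma_i,\,z_i\oplus\sigma_i,\,y_i\oplus\sigma_i)$ takes one of the four values in the table below. The last two rows define functions $\alpha$ and $\beta$, which we set to zero on the other four states.
\begin{equation*}
\begin{array}{c|cccc}
s_i&000&001&011&111\\\hline
\text{$i$th factor of }W^n(y^n|x^n)\,T(z^n|x^n,y^n)&q&pw&p(1-w)&q\\
W(z_i|x_i)&q&q&p&q\\
\alpha(s_i)&q&pw&p(1-w)&1\\
\beta(s_i)&1&pw/q&1-w&w/q
\end{array}
\end{equation*}
Let $\nu$ be the number of positions in state $111$. The table and \eqref{mz} give
\begin{equation}
\omega\,q^{-\nu}=P_{X^n}(x^n)\prod_{i=1}^n\alpha(s_i),\qquad\omega\,q^{(\lambda-1)\nu}=m(z^n)\prod_{i=1}^n\beta(s_i).\label{prod}
\end{equation}

\item We bound the sums of the right-hand sides of \eqref{prod} by extending them to all triples of binary words.

Fix $x^n$ and sum $\prod_i\alpha(s_i)$ over $(z_1,y_1)$, then over $(z_2,y_2)$, and so on. At the $i$th step, neither $\sigma_i$ nor $s_{i+1},\ldots,s_n$ depends on $(z_i,y_i)$. That step contributes the factor $q+pw+p(1-w)=1$ if $x_i=\sigma_i$, and the factor $\alpha(111)=1$ otherwise.

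Next, fix $z^n$ and sum $\prod_i\beta(s_i)$ over $(x_n,y_n)$, then over $(x_{n-1},y_{n-1})$, and so on. Now neither $\sigma_i$ nor $s_1,\ldots,s_{i-1}$ depends on $(x_i,y_i)$. The sum over $(x_i,y_i)$ contributes $1+pw/q=\gamma$ if $z_i=\sigma_i$, and $1-w+w/q=\gamma$ otherwise. Consequently,
\begin{equation*}
\sum\omega\,q^{-\nu}\le1,\qquad\sum\omega\,q^{(\lambda-1)\nu}\le\gamma^n\sum_{z^n}m(z^n)=\gamma^n(1-a_n).
\end{equation*}

\item H\"older's inequality now yields
\begin{equation*}
(1-b_n)^\lambda=\Big(\sum\omega\Big)^\lambda\le\Big(\sum\omega\,q^{-\nu}\Big)^{\lambda-1}\sum\omega\,q^{(\lambda-1)\nu}\le\gamma^n(1-a_n).
\end{equation*}
\end{enumerate}
\end{IEEEproof}

Apart from the trivial ones, the inequalities \eqref{holder} are the only constraints between the two exponents.

\begin{corollary}\label{cor-region}
For the BSC, the closure of the set of pairs
\begin{equation*}
(A,B)=\Big(-\frac1n\log(1-a_n),\,-\frac1n\log(1-b_n)\Big),
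\end{equation*}
taken over all $n$ and all input distributions, is the region described by
\begin{equation}
0\le B\le A\le\min\Big\{\log\frac1q,\ \inf_{\lambda\ge1}\big[\lambda B+\log(1+pq^{\lambda-1})\big]\Big\}.\label{region}
\end{equation}
Moreover, $1-b_n=(1+p)^n(1-a_n)$ for the i.i.d.\ Bernoulli$(p)$ input.
\end{corollary}

\begin{IEEEproof}
Decoding each output to itself shows that $1-a_n\ge q^n$. With Theorem~\ref{thm-pair}, this proves that every pair satisfies \eqref{region}. The closure is convex, as products of input distributions show. It therefore suffices to reach both ends of the range of $A$ for each $B$. A single codeword gives $(0,0)$, and the uniform distribution on $\{0,1\}^n$ gives $(\log\frac1q,\log\frac1q)$, so the lower end $A=B$ is reached.

For the upper end, fix $\lambda\ge1$, let $\gamma=1+pq^{\lambda-1}$ and $\rho=pq^{\lambda-1}/\gamma$, and take the code of all words of weight $r=\lfloor\rho n\rfloor$. The transmitted word is a nearest codeword whenever none of its ones is flipped. Also, an output of weight $j$ is at distance at least $j-r$ from the code. Hence
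\begin{equation*}
1-b_n\ge q^r,\qquad1-a_n\le\binom nr^{-1}\sum_{j=0}^n\binom njq^n\Big(\frac pq\Big)^{j-r}=\binom nr^{-1}\Big(\frac qp\Big)^r.
\end{equation*}
Thus $\limsup B\le B_\lambda\triangleq\rho\log\frac1q$ and $\liminf A\ge A_\lambda\triangleq h(\rho)-\rho\log\frac qp$. Since $A_\lambda-\lambda B_\lambda=h(\rho)+\rho\log(pq^{\lambda-1})=\log\gamma$, inequality \eqref{holder} forces $(A,B)\to(A_\lambda,B_\lambda)$. These points lie on the upper boundary of \eqref{region}, and they trace a curve from $(0,0)$ to $(A_1,B_1)$ as $\lambda$ decreases from $\infty$ to $1$.

For the Bernoulli$(p)$ input with $n=1$, the output $1$ is a tie, so $1-a_1=q$ and $1-b_1=q^2+2pq=q(1+p)$. Taking products proves the last assertion. The corresponding point has both $A-B=\log(1+p)$ and $A=\log\frac1q$. The segments joining it to $(A_1,B_1)$ and to $(\log\frac1q,\log\frac1q)$ therefore lie on the upper boundary, and they cover the remaining values of $B$.
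\end{IEEEproof}

\begin{remark}
Letting $\lambda\to\infty$ in \eqref{region} shows that, for any sequence of inputs to the BSC, $\frac1n\log(1-b_n)\to0$ if and only if $\frac1n\log(1-a_n)\to0$. Taking $\lambda=1$ and $p\uparrow\frac12$ in \eqref{holder} gives a purely combinatorial statement: for every binary code, a uniformly random word has on average at most $(3/2)^n$ nearest codewords. The words of weight $r=\lfloor n/3\rfloor$ achieve an average of at least $\binom nr2^{-r}=\Omega\big(n^{-1/2}(3/2)^n\big)$.
\end{remark}

\section{Conclusion}

Decoder ties leave the error exponent of the BSC unchanged~\cite{ties}, but resolving them favorably lowers its strong converse exponent at every rate strictly between capacity and one. We determined the resulting exponent, as well as the exact range of the discrepancy over all input distributions. A strict gap also occurs for every DMC with positive transition probabilities and distinct rows, at all rates in $(C,\log|\xc|)$.

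For these more general channels we have not found the exponent itself. Lemma~\ref{lem-local} still applies to them, but the matching construction in Lemma~\ref{lem-spec} uses the fact that the distance from an output to a sphere depends only on its distance to the center. Non-binary symmetric channels are a natural next case. In view of Remark~\ref{rem-lin}, it would also be of interest to find the best exponent of $1-b_n$ among binary linear codes.

\end{document}
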